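# Beyond and Within Perturbations: Answering Perturbed Examples While Withstanding Arbitrary Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser, Kalai, Kalai and Montasser showed that a selective classifier can make few errors on arbitrary test examples while rejecting few examples from the training distribution. Their guarantee allows it to reject every example that has been perturbed, however slightly. We ask whether a learner can be safe on arbitrary examples and still *answer* perturbed ones. For every class of finite VC dimension $d$ and every perturbation model, we determine the minimax rate. The rate is tight up to a universal constant when test examples come from a fixed distribution, and up to a logarithm when a white-box adversary chooses them. The two settings behave very differently. In the first, the original $\tilde O(\sqrt{d/n})$ guarantee extends to every perturbation model. In the second, the task can be impossible even for $d=1$, although each of its two halves is possible alone. The rates are governed by two dimensions whose definitions differ in the order of two quantifiers. We also determine how many bits of coordination the adversary needs to move from one rate to the other.

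## 1 Introduction

Consider an image filter that receives two kinds of unusual input. Some are ordinary images that were recompressed, brightened or imperceptibly altered, and these should be classified correctly. Others resemble nothing in the training data, and on these the filter may abstain but should not err.

Each requirement has its own theory. Robust learning handles the first for every class of finite VC dimension (Montasser, Hanneke and Srebro, 2019). The *redaction* model of Goldwasser, Kalai, Kalai and Montasser (2020), henceforth GKKM, handles the second by letting the learner inspect the unlabeled test set before deciding where to abstain. However, redaction promises an answer only on *unmodified* examples. Chen et al. (2022) found that this matters in practice: after a slight increase in brightness, the URejectron algorithm of GKKM rejected all of the altered images, although the base classifier labeled them correctly.

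Can one go beyond perturbations without giving them up?

A small example shows the difficulty. Let examples be rational numbers, and let a perturbation move a point by at most $\gamma\le 1/3$. Give each finite set $A$ of integers its own rational offset $\theta_A\in(0,\gamma)$. Let $C$ consist of the zero function and the indicators of the sets $A+\theta_A$. These sets are disjoint, so $C$ has VC dimension 1. Suppose the training examples are integers from a huge range, all labeled 0, and the test set is $A+\theta_A$. There are two explanations:

1. The target is zero, the true test set was $A$, and an adversary shifted it by $\theta_A$. Every test example should be answered 0.
2. The target is the indicator of $A+\theta_A$, and the training distribution avoids $A$. Every answer of 0 is an error.

The learner cannot tell these apart. The attack, however, needs the shift to depend on the entire test set. We show that dependence of this kind is the only obstruction.

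**A note of caution.** We assume that perturbations of honest examples preserve the true label. If the perturbation model overstates this invariance, the error guarantee can fail along with the rejection guarantee.

### 1.1 Robust redaction model and guarantees

Each example $x$ has a known set $U(x)\ni x$ of perturbations. The target $f\in C$ is constant on $U(x)$ for every $x$ in the support of the training distribution $P$. For a selective classifier $g:X\to\{0,1,\bot\}$, where $\bot$ denotes rejection, define

$$\mathrm{err}_Q(g)=\Pr_{w\sim Q}[g(w)=1-f(w)],\qquad \mathrm{rej}^U_P(g)=\Pr_{x\sim P}[\exists w\in U(x):g(w)\ne f(w)].$$

The second quantity charges an example if any of its perturbations is rejected or misclassified. The perturbation may be chosen with full knowledge of $g$.

In the *PQ setting*, the learner receives $n$ labeled examples from $P$ and unlabeled examples from an arbitrary distribution $Q$. With $n$ of each, our algorithm $\mathsf{BRejectron}$ achieves

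$$\mathrm{err}_Q+\mathrm{rej}^U_P=\tilde O\big(\sqrt{d/n}\big)\qquad\text{for every }U.$$

This is the rate GKKM obtain without perturbations. With enough unlabeled examples, the algorithm is minimax optimal for *each* pair $(C,U)$, up to a universal constant and an additive $O(1/n)$.

We also obtain the following results.

**Transductive analysis.** Against a white-box adversary, we find the minimax rate of each pair $(C,U)$ up to a logarithm. It is governed by a different dimension. When that dimension is infinite, every learner has loss at least $1/2$ at every sample size. For singletons on $k$-pixel images with $\ell_\infty$ perturbations, the PQ rate is $\Theta(1/\sqrt n)$, while the white-box rate is $\tilde\Theta(\sqrt{k/n})$ for $n\ge k$.

**Coordination.** If the perturbations of different examples are coordinated through $b$ bits, the rate is $\tilde O(\sqrt{d/n}+b/n)$. We again give nearly matching bounds for each pair $(C,U)$.

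**Organization.** Section 2 reviews related work, and Sections 3 and 4 set up the problem. Section 5 gives the algorithms and results, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Related work

**Selective classification with arbitrary test examples.** GKKM introduced both of our settings. They proved a rate of $\tilde O(\sqrt{d/n})$ in each, with a matching lower bound for one class. Our basic subroutine is their Rejectron with a stronger consistency requirement. Later work addresses computation and abstention at a fixed cost (Kalai and Kanade, 2021a,b; Goel et al., 2024). These guarantees control test rejections through the overlap of $P$ and $Q$, which an imperceptible shift can destroy.

**Robustness to perturbations.** Cullina et al. (2018) study the VC dimension of the robust loss. Our dimension $M_1$ is a version of theirs, restricted to robustly labeled points. Montasser et al. (2019) show that robust empirical risk minimization can fail at VC dimension 1, and our opening example adapts their construction. In their setting an improper learner removes the difficulty, whereas our impossibility result covers all learners.

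Montasser (2026) obtained robust error $O(d/n)$ by bagging; see also Hanneke and Shaeiri (2026). We use his idea of fixing worst-case perturbations inside a leave-one-out analysis, and our algorithm with $T=1$ is essentially his. These works make no promise about examples outside the perturbation sets.

**Robustness with transduction or rejection.** Montasser et al. (2022) study transductive robust learning. Palumbo et al. (2024) add rejection, which is free on perturbed examples. Chen et al. (2023) charge for rejecting small perturbations. All three restrict the adversary to bounded perturbations. Learners that never err (El-Yaniv and Wiener, 2010; Balcan et al., 2023) are safe on all inputs, but may have to reject almost everything even at VC dimension 1.

## 3 Preliminaries and notation

The domain $X$ is countable. The class $C\subseteq\{0,1\}^X$ has VC dimension $1\le d<\infty$ and dual VC dimension at most $d^*$, where $d^*\ge1$. We write $\log$ for $\log_2$, $H$ for binary entropy, and $[n]=\{1,\dots,n\}$. A point $u$ is *robust for $f$* if $f$ is constant on $U(u)$. The pair $(P,f)$ is *admissible* if $f\in C$ and every point in the support of $P$ is robust for $f$.

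We use four standard facts about a family of sets of VC dimension at most $v$.

- **(V1)** It has at most $\binom N{\le v}\le(N+1)^v$ traces on $N$ points, and at most $(eN/v)^v$ if $N\ge v\ge1$. Also $\binom N{\le\alpha N}\le2^{H(\alpha)N}$ for $\alpha\le1/2$.
- **(V2)** Its $T$-fold unions have VC dimension at most $2vT\log 3T$ (Blumer et al., 1989, Lemma 3.2.3).
- **(V3)** Suppose it has at most $\Pi$ traces on any $2m$ points. On $m$ iid samples, except with probability $8\Pi e^{-\eta m/16}$, every set has probability at most the larger of $\eta$ and twice its empirical frequency (ibid., Theorem A3.1).
- **(V4)** With probability $1-\delta$, a sample of size $O(v+\log(2/\delta))$ estimates the probabilities of all its sets to within $1/4$.

## 4 Learning with robust redaction

### 4.1 PQ learning

The learner receives $\mathbf x\sim P^n$, the labels $f(\mathbf x)$, and an independent sample $\tilde{\mathbf x}\sim Q^m$. Let

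$$R_{PQ}(n)=\inf_{m,\ \text{learner}}\ \sup_{(P,f),\,Q}\ \mathbb E\big[\mathrm{err}_Q+\mathrm{rej}^U_P\big].$$

Here and below, pairs $(P,f)$ are admissible and learners may be randomized.

For any coupling of $x\sim P$ and $w\sim Q$, the definition of $\mathrm{rej}^U_P$ gives

$$\Pr[g(w)=\bot]\le \mathrm{rej}^U_P(g)+\Pr[w\notin U(x)].$$

The last term replaces the total variation distance in the corresponding bound of GKKM. It can vanish even when $P$ and $Q$ have disjoint supports.

### 4.2 Transductive setting with white-box adversary

Training examples $\mathbf x$ and true test examples $\mathbf z$ are drawn independently from $P^n$. An adversary who knows $P,f,\mathbf x,\mathbf z$ and the learner's code chooses any $\tilde{\mathbf x}\in X^n$. The learner sees $\mathbf x,f(\mathbf x),\tilde{\mathbf x}$. Its loss is the sum of the error and false rejection rates,

$$\mathrm{err}_{\tilde{\mathbf x}}=\tfrac1n\big|\{i:g(\tilde x_i)=1-f(\tilde x_i)\}\big|,\qquad \mathrm{frej}=\tfrac1n\big|\{i:\tilde x_i\in U(z_i),\ g(\tilde x_i)\ne f(\tilde x_i)\}\big|.$$

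Let $R_\infty(n)$ be the minimax expected loss.

**Limited coordination.** A *plan* is a sequence of maps $\varphi_1,\dots,\varphi_n$ with $\varphi_i(u)\in U(u)$ for all $u$. A *$b$-bit adversary* fixes a menu of at most $2^b$ plans before the samples are drawn. After seeing them, it chooses a plan and an arbitrary $\tilde{\mathbf x}$. Errors count everywhere, but $\mathrm{frej}$ now counts only indices with $\tilde x_i=\varphi_i(z_i)$. Choosing one of $2^b$ brightness levels is an example. Let $R_b(n)$ be the minimax expected loss.

### 4.3 Fixed and moving witnesses

A *$T$-disputed set* for $f$ is a set of the form

$$E=\{w: c_t(w)\ne f(w)\text{ for some }t\in[T]\},\qquad c_1,\dots,c_T\in C.$$

**Definition 4.1.** Let $u_1,\dots,u_N$ be robust for some $f\in C$. They are *$T$-shattered with moving witnesses* if for each $A\subseteq[N]$ there is a $T$-disputed set $E_A$ for $f$ such that:

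- for $j\in A$, there is a witness $w_{A,j}\in U(u_j)\cap E_A$;
- for $j\notin A$, $U(u_j)\cap E_A=\emptyset$.

They are *$T$-shattered with fixed witnesses* if one can take $w_{A,j}=w_j$ independent of $A$. Let $M_T$ and $F_T$ be the suprema of $N$ in the moving and fixed cases, respectively.

Clearly $F_T\le M_T$, with equality when $U(x)=\{x\}$. Fixed witnesses are themselves shattered by the disputed sets, so (V2) gives, for every $U$,

$$F_T\le2dT\log3T.\tag{1}$$

No such bound holds for $M_T$. In the opening example $d=1$ and $M_1=\infty$.

## 5 Algorithms and guarantees

The first algorithm assembles $T$ classifiers and answers where they are unanimous. It breaks ties by a fixed rule that ignores the order of the training examples.

> $\mathsf{RRejectron}(\mathbf x,\mathbf y,\tilde{\mathbf x},T)$
>
> 1. Let $V=\{c\in C: c\equiv y_i\text{ on }U(x_i)\text{ for all }i\}$. Choose $c_1\in V$ and set $S_1=X$.
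> 2. For $t=2,\dots,T$, choose $c_t\in V$ to maximize $|\{i:\tilde x_i\in S_{t-1},\ c_t(\tilde x_i)\ne c_1(\tilde x_i)\}|$. Set $S_t=\{w\in S_{t-1}:c_t(w)=c_1(w)\}$.
> 3. Predict $c_1$ on $S_T$ and reject elsewhere.

The second algorithm takes a vote over runs on random subsets, or bags, of the training data.

> $\mathsf{BRejectron}(\mathbf x,\mathbf y,\tilde{\mathbf x},T)$
>
> 1. For $I\subseteq[n]$, let $g_I=\mathsf{RRejectron}(\mathbf x_I,\mathbf y_I,\tilde{\mathbf x},T)$.
> 2. Let $\ell$ be uniform in $\{\lfloor n/2\rfloor,\dots,n-1\}$, and let $I$ be a uniform subset of $[\ell]$.
> 3. On input $w$, predict $y\in\{0,1\}$ if $\Pr_{\ell,I}[g_I(w)=y]>1/2$. Otherwise reject.

For computation, we assume an oracle that takes a list of pairs $(W,y)$, with each $W$ of the form $U(x)$ or $\{x\}$. It returns a $c\in C$ that violates the fewest of the constraints $c\equiv y$ on $W$.

**Lemma 5.1 (Oracle efficiency).** On admissible data, $\mathsf{RRejectron}$ needs $T$ oracle calls. With probability $1-\delta$, a sample of $O(d^*\log 2T+\log(2/\delta))$ bags estimates $\Pr_{\ell,I}[g_I(w)\ne f(w)]$ to within $1/4$ for all $w$ simultaneously.

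*Proof.* One call finds $c_1$. As in GKKM, round $t$ is one call on $m+1$ copies of each $(U(x_i),y_i)$ and one copy of $(\{\tilde x_i\},1-c_1(\tilde x_i))$ for each $\tilde x_i\in S_{t-1}$, where $m$ is the number of test examples.

For the second claim we use duality, as in Moran and Yehudayoff (2016). On any $q$ bags, the pattern of events $g_I(w)\ne f(w)$ is determined by the values at $w$ of $qT+1$ concepts, including $f$. If $q\ge d^*$ bags are shattered as $w$ varies, then $2^q\le(e(qT+1)/d^*)^{d^*}$ by (V1). Hence $q=O(d^*\log2T)$, and (V4) applies. ∎

**Theorem 5.2 (PQ guarantees).** Let $n\ge2$, $m,T\ge1$ and $\delta\in(0,1)$. For any admissible $(P,f)$ and any $Q$, with probability at least $1-\delta$ the output of $\mathsf{BRejectron}$ satisfies

$$\mathrm{err}_Q\le\frac4T+\frac{32}{m}\Big(dT\ln(2m+1)+\ln\frac{16}\delta\Big),\qquad \mathrm{rej}^U_P\le\frac{56}{n}\Big(2000F_T+\ln\frac2\delta\Big).$$

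The same bounds hold with probability $1-2\delta$ for a vote over the sampled bags of Lemma 5.1.

Taking $m=n$ and $T=\lceil\sqrt{n/(d\log 2n)}\rceil$, inequality (1) gives

$$\mathrm{err}_Q+\mathrm{rej}^U_P=O\left(\sqrt{\frac{d\log 2n}{n}}+\frac{\log(2/\delta)}n\right).$$

The transductive guarantee needs no bagging.

**Theorem 5.3 (Transductive guarantees).** For any admissible $(P,f)$, $\mathsf{RRejectron}$ always has $\mathrm{err}_{\tilde{\mathbf x}}\le1/T$. With probability at least $1-\delta$, simultaneously for all $\tilde{\mathbf x}$,

$$n\cdot\mathrm{frej}\le M_T\log(2n+1)+\log(1/\delta).$$

Against a $b$-bit adversary, the first term may be replaced by $b+F_T\log^2(2n+1)$.

These guarantees are nearly optimal for every class and every perturbation model.

**Theorem 5.4 (Lower bounds).** For all $C,U,n,T$ and integers $b\ge0$,

$$R_{PQ}(n)\ge\frac1{32}\min\Big\{\frac1T,\frac{F_T-1}n\Big\},\qquad R_\infty(n)\ge\frac1{60}\min\Big\{\frac1T,\frac{M_T-1}n\Big\},$$

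$$R_b(n)\ge\frac1{120}\min\Big\{\frac1T,\frac{\min(M_T,F_T+b)-1}n\Big\}.$$

For a sequence $D=(D_T)_{T\ge1}$, define

$$\rho_n(D)=\max_{T\ge1}\ \min\{1/T,\ D_T/n\}.$$

**Corollary 5.5 (Minimax rates).** There is a universal constant $K$ such that, for all $C,U$ and $n\ge2$, each row of the table satisfies

$$K^{-1}\big(\rho_n(D)-1/n\big)\le R\le K\lambda\big(\rho_n(D)+1/n\big).$$

| Setting | $R$ | $D_T$ | $\lambda$ |
|---|---|---|---|
| PQ | $R_{PQ}(n)$ | $F_T$ | $1$ |
| $b$-bit adversary | $R_b(n)$ | $\min(M_T,F_T+b)$ | $\log^2 2n$ |
| White-box adversary | $R_\infty(n)$ | $M_T$ | $\log 2n$ |

**When the white-box adversary wins.** The *star number* of $C$ (Hanneke and Yang, 2015) is the supremum of those $s$ for which there are points $w_1,\dots,w_s$ and $f,c_1,\dots,c_s\in C$ with $c_i(w_j)\ne f(w_j)$ exactly when $i=j$. It is infinite already for singletons on an infinite domain and for intervals on the line.

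**Theorem 5.6 (Impossibility).** If $M_1<\infty$, then $R_\infty(n)\to0$. If $M_1=\infty$, then $R_\infty(n)\ge1/2$ for every $n$, even if the adversary never sees the training set. Moreover, $R_\infty(n)\to0$ for every $U$ if and only if $C$ has finite star number.

The proof shows that a class of finite star number needs no unlabeled test examples at all. So every class that needs them is defeated by some perturbation model. The separation is also visible for a standard perturbation model.

**Corollary 5.7 (Images).** Let $X=\mathbb Z^k$ and $U(x)=\{w:\|w-x\|_\infty\le1\}$. Let $C$ consist of the singletons and the zero function. For $n\ge4$,

$$R_{PQ}(n)=\Theta\Big(\frac1{\sqrt n}\Big),\qquad R_b(n)=\tilde\Theta\left(\min\Big\{\frac1{\sqrt n}+\frac bn,\ \sqrt{\frac kn},\ 1\Big\}\right).$$

This includes $b=\infty$, and $\tilde\Theta$ hides only powers of $\log n$.

## 6 Conclusions

When test examples come from a fixed distribution, answering perturbed examples costs nothing in the worst-case rate of redaction, up to logarithms. An adversary who coordinates perturbations across the test set is stronger. It can make honest examples look like evidence of a different target, and the learner must then either reject them or risk errors.

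Several questions remain. The transductive bounds have logarithmic gaps. The optimal PQ rate $\rho$ uses $\tilde O(d/\rho^2)$ unlabeled examples, which may be more than necessary. We have not treated label noise or optimized constants.

## Broader Impact

Rejecting every slightly altered input burdens users whose devices or software produce such alterations. Our guarantees limit this burden, but only for the alterations a designer includes in $U$. They do not ensure equal rejection rates across groups.

## A Analysis of RRejectron

**Lemma A.1.** Suppose all training examples are robust for $f\in C$ and labeled by $f$. Let $g$ be the output of $\mathsf{RRejectron}$ on $m$ test examples. Then:

1. $g$ errs on at most $m/T$ test examples.
2. $\{w:g(w)\ne f(w)\}$ is a $T$-disputed set for $f$, and it is disjoint from every $U(x_i)$.

*Proof.* Suppose $g$ makes $e$ test errors. Since $f\in V$, each of the $T-1$ greedy rounds had a candidate with score at least $e$. Each round therefore removed at least $e$ test examples, and at least $e$ remain. Thus $Te\le m$.

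Next, $g(w)=f(w)$ exactly when $c_t(w)=f(w)$ for all $t$. This holds on every $U(x_i)$, because all the $c_t$ lie in $V$. ∎

*Proof of Theorem 5.3.* Lemma A.1 gives the error bound. For rejections, generate $\mathbf x,\mathbf z$ by filling $n$ pairs of slots with iid samples and tossing a fair coin in each pair to choose its training slot. Condition on the contents of the $2n$ slots. A fixed set $G$ of slots avoids all training slots with probability at most $2^{-|G|}$.

Let $\mathcal G$ be a family of slot sets that does not depend on the coins. Suppose that some member avoiding the training slots always has size at least $Z$. Then

$$\mathbb E\,2^Z\le\sum_{G\in\mathcal G}2^{|G|}2^{-|G|}=|\mathcal G|.\tag{2}$$

By Markov's inequality, $Z\le\log|\mathcal G|+\log(1/\delta)$ with probability at least $1-\delta$. We apply this with $Z$ the largest value of $n\cdot\mathrm{frej}$ that the adversary can achieve.

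For the white-box bound, associate to each $T$-disputed set $E$ the slots whose content $u$ has $U(u)\cap E\ne\emptyset$. These slot sets form a family of VC dimension at most $M_T$, hence of size at most $(2n+1)^{M_T}$. By Lemma A.1, the member associated with the output avoids the training slots. It also contains every falsely rejected test slot.

For the $b$-bit bound, fix a plan. Give each $T$-disputed set $E$ a vector in $\{0,1,*\}^{2n}$. At a slot of pair $i$ with content $u$, the entry is 1 if $\varphi_i(u)\in E$, is 0 if $U(u)\cap E=\emptyset$, and is $*$ otherwise. These vectors shatter at most $F_T$ coordinates. The vector of the output is 0 on training slots and 1 on falsely rejected slots. Lemma C.1 therefore supplies a suitable family with logarithmic size at most $F_T\log^2(2n+1)$. Take the union of these families over the menu. ∎

## B Analysis of BRejectron

Fix $f$ and $\tilde{\mathbf x}$. Call a point $u$ *weak* for a training sequence if there is a $w\in U(u)$ with $\Pr_I[g_I(w)\ne f(w)]\ge1/8$, where $I$ is a uniform subset of that sequence.

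**Lemma B.1 (Leave-one-out bound).** Let $u_1,\dots,u_r$ be robust for $f$. There are at most $2000F_T$ indices $i$ for which $u_i$ is weak for the sequence with its $i$th term removed.

*Proof.* Let $J$ be the set of these indices, and assume it is nonempty. For each $i\in J$, fix a witness $w_i\in U(u_i)$ of weakness. Let $I$ be a uniform subset of $[r]$ and put $E_I=\{w:g_I(w)\ne f(w)\}$. Conditioned on $i\notin I$, the bag is a uniform subset of the other indices. Hence $\Pr[w_i\in E_I]\ge1/16$, and

$$Z=|\{i\in J:w_i\in E_I\}|\quad\text{satisfies}\quad\mathbb EZ\ge|J|/16.$$

Define $p_I\in\{0,1,*\}^J$ to be 0 on $I\cap J$, 1 where $w_i\in E_I$, and $*$ elsewhere. By Lemma A.1, $E_I$ is $T$-disputed and misses $U(u_i)$ for all $i\in I$. So $p_I$ is well defined, and any coordinates shattered by these vectors give points that are $T$-shattered with fixed witnesses.

Apply Lemma C.1 with $v=F_T$. For each $I$, some $G\in\mathcal G$ is disjoint from $I$ and has size at least $Z$. As in (2), $\mathbb E2^Z\le|\mathcal G|$, so Jensen's inequality gives $|J|/16\le\log|\mathcal G|$. This contradicts Lemma C.1 if $|J|\ge2000F_T$. ∎

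*Proof of Theorem 5.2.*

**Errors.** The error set of each $g_I$ has the form $\{w:c_t(w)\ne f(w)\text{ for all }t\}$. Such sets have at most $(2m+1)^{dT}$ traces on $2m$ points. Apply (V3) with

$$\eta=\frac{16}m\Big(dT\ln(2m+1)+\ln\frac{16}\delta\Big).$$

By Lemma A.1, with probability at least $1-\delta/2$, all $g_I$ have $\mathrm{err}_Q\le\max(\eta,2/T)$. A vote errs only where more than half of its voters err. So any vote among the $g_I$ has error at most $2\eta+4/T$.

**Rejections.** We use the averaging argument of Aden-Ali et al. (2023). Condition on $\tilde{\mathbf x}$, which is independent of $\mathbf x$, and put $L=2000F_T$. Let $r_\ell$ be the $P$-mass of the points that are weak for $(x_1,\dots,x_\ell)$. Let $Y_\ell$ indicate that $x_{\ell+1}$ is such a point. All sums below run over $\lfloor n/2\rfloor\le\ell\le n-1$.

Condition on the multiset $\{x_1,\dots,x_{\ell+1}\}$ and on $x_{\ell+2},\dots,x_n$. This determines $Y_{\ell'}$ for all $\ell'>\ell$. By exchangeability and Lemma B.1, the conditional mean of $Y_\ell$ is at most $L/(\ell+1)$. Integrating out the $Y_\ell$ in increasing order, and using $\sum1/(\ell+1)\le1$, gives

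$$\mathbb E\,e^{\sum Y_\ell}\le\prod\Big(1+\frac{(e-1)L}{\ell+1}\Big)\le e^{2L}.$$

In the other direction,

$$\mathbb E[e^{-Y_\ell}\mid x_1,\dots,x_\ell]=1-(1-1/e)r_\ell\le e^{-r_\ell/2},$$

so $\mathbb E\,e^{\sum(r_\ell/2-Y_\ell)}\le1$. By Cauchy–Schwarz, $\mathbb E\,e^{\sum r_\ell/4}\le e^L$. Thus $\sum r_\ell\le4(L+\ln(2/\delta))$ with probability at least $1-\delta/2$.

Suppose some $w\in U(u)$ has $\Pr_{\ell,I}[g_I(w)\ne f(w)]\ge1/4$. If $u$ is weak for a fraction $q$ of the prefixes, then $q+(1-q)/8\ge1/4$, so $q\ge1/7$. There are at least $n/2$ prefixes, so such points $u$ have $P$-mass at most

$$\frac{14}n\sum r_\ell\le\frac{56}n\Big(L+\ln\frac2\delta\Big).$$

On every perturbation of every other point, more than $3/4$ of the vote goes to the correct label. The exact vote is then correct, and so is the sampled vote on the event of Lemma 5.1. ∎

## C A completion lemma

A set of vectors in $\{0,1,*\}^N$ *shatters* $J\subseteq[N]$ if every pattern in $\{0,1\}^J$ occurs as a restriction. The next lemma is the disambiguation argument of Alon et al. (2021). We include the proof because we need its quantitative form. The last assertion is in the spirit of a lemma of Kerr and Li (2007).

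**Lemma C.1.** Let $N\ge1$, and let $\mathcal H\subseteq\{0,1,*\}^N$ be nonempty and shatter no set of size greater than $v$. There is a family $\mathcal G$ of subsets of $[N]$ such that, for each $p\in\mathcal H$, some $G\in\mathcal G$ contains all the ones of $p$ and none of its zeros. Moreover,

$$\log|\mathcal G|\le v\log^2(N+1),\qquad\text{and}\qquad \log|\mathcal G|<N/16\ \text{ if }N\ge2000v.$$

*Proof.* For $\mathcal K\subseteq\mathcal H$, let $s(\mathcal K)$ count the sets shattered by $\mathcal K$, and let $\mathcal K_{i,y}=\{p\in\mathcal K:p_i=y\}$. Then

$$s(\mathcal K)\ge s(\mathcal K_{i,0})+s(\mathcal K_{i,1}).$$

Indeed, a set $J$ shattered by either part omits $i$ and is shattered by $\mathcal K$. If both parts shatter $J$, then $\mathcal K$ also shatters $J\cup\{i\}$.

Given $p\in\mathcal H$, start with $\mathcal K=\mathcal H$ and scan $i=1,\dots,N$. Let $y$ maximize $s(\mathcal K_{i,y})$, with ties going to 0. If $p_i=1-y$, record $i$, write $1-y$, and replace $\mathcal K$ by $\mathcal K_{i,1-y}$. Otherwise write $y$ and leave $\mathcal K$ unchanged.

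The written vector agrees with $p$ wherever $p_i\ne*$, and it is determined by the set of recorded indices. Each record at least halves $s(\mathcal K)$, while $p\in\mathcal K$ keeps $s(\mathcal K)\ge1$. So there are at most $a=\log\binom N{\le v}$ records. Let $\mathcal G$ consist of the supports of the written vectors. Then $|\mathcal G|\le\binom N{\le a}$, and (V1) gives the first bound.

If $N\ge2000v$, then (V1) gives $a\le H(1/2000)N<0.007N$. A second application gives $\log|\mathcal G|\le H(0.007)N<N/16$. ∎

## D Proofs of lower bounds

*Proof of Theorem 5.4.* Let $u_0,u_1,\dots,u_N$ be $T$-shattered with respect to $f$, where $1\le N\le n$. These points are necessarily distinct. For $A\subseteq[N]$, let $c_{A,1},\dots,c_{A,T}$ define the set $E_A$, which misses $U(u_0)$. Each bound below is trivial if the indicated choice of $N$ is less than 1.

For $B\subseteq[N]$, let $P_B$ give mass $p=1/(4n)$ to each $u_j$ with $j\in B$, and the remaining mass to $u_0$. Put $A=[N]\setminus B$. The pair $(P_B,f)$ and all pairs $(P_B,c_{A,t})$ are admissible, and they produce the same training labels.

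Draw $B$ uniformly and then $\mathbf x\sim P_B^n$. Suppose $u_j$ does not occur in $\mathbf x$. Adding $j$ to a set $B\not\ni j$ multiplies the likelihood of $\mathbf x$ by at least $(1-2p)^n\ge1/2$. Hence

$$\Pr[j\in B\mid\mathbf x]\ge1/3\qquad\text{whenever }u_j\text{ does not occur in }\mathbf x.\tag{3}$$

In each experiment below, let $a$ be the expected number of $j\in A$ with $g(w_{A,j})=f(w_{A,j})$. Let $r$ be the expected number of the remaining $j\in A$. Since $a+r=N/2$, one of them is at least $N/4$.

**PQ setting.** Use fixed witnesses and $N=\min(F_T-1,n)$, and let $Q$ be uniform on $w_1,\dots,w_N$. The learner's input has the same distribution whether the target is $f$ or $c_{A,t}$.

Let the target be $c_{A,t}$ with $t$ uniform. Each witness counted by $a$ is misclassified for at least one $t$, so $\mathbb E\,\mathrm{err}_Q\ge a/(NT)$.

Now let the target be $f$. Given $\mathbf x$, the output $g$ is independent of $B$. By (3), $\Pr[j\in B\mid\mathbf x]\ge\frac12\Pr[j\notin B\mid\mathbf x]$, and this is trivial if $u_j$ occurs in $\mathbf x$. Hence $\mathbb E\,\mathrm{rej}^U_P\ge pr/2$. Together these bounds give $R_{PQ}(n)\ge\min\{1/(4T),N/(32n)\}$.

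**White-box setting.** Use moving witnesses and $N=\min(M_T-1,n)$. Let $L(A)$ be a list of length $n$ with $\lfloor n/N\rfloor$ entries equal to $w_{A,j}$ reserved for each $j\in A$, padded with copies of $u_0$. We compare two experiments.

*Experiment 1.* The distribution is $P_B$ and the target is $c_{A,t}$, with $B$ and $t$ uniform. The adversary presents $L(A)$ in a uniformly random order $\pi$. Then

$$\mathbb E\,\mathrm{err}_{\tilde{\mathbf x}}\ge\frac{a\lfloor n/N\rfloor}{nT}\ge\frac a{2NT}.$$

*Experiment 0.* The distribution is $P_{B'}$ with $B'$ uniform, and the target is $f$. Using fresh randomness, the adversary draws $B$ from the conditional law of $B'$ given $\mathbf x$, and sets $A=[N]\setminus B$. Let

$$J=\{j\in A:u_j\text{ occurs in }\mathbf z\}.$$

The adversary presents $L(A)$ in an order $\pi$ chosen uniformly subject to one constraint: for each $j\in J$, the first entry reserved for $j$ goes to a position $i$ with $z_i=u_j$. This is feasible because the $u_j$ are distinct.

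Condition on $B',\mathbf x,B$ and the multiset of entries of $\mathbf z$. The order of $\mathbf z$ is uniform, and the rule for choosing $\pi$ commutes with permutations of positions. So $\pi$ is uniform and independent of $(B',\mathbf x,B,J)$. In particular, $(\mathbf x,B,\pi)$ has the same law in both experiments, and $a$ and $r$ are the same in both.

Now condition only on $\mathbf x,B,\pi$ and the learner's coins, which together determine $g$. If $j\in A$, then $u_j$ does not occur in $\mathbf x$. By (3), $j$ belongs to $J$ with conditional probability at least

$$\tfrac13\big(1-(1-p)^n\big)\ge\tfrac13\big(1-e^{-1/4}\big)\ge\tfrac1{15}.$$

Each $j\in J$ with $g(w_{A,j})\ne f(w_{A,j})$ gives a false rejection at its own position. Thus $\mathbb E\,\mathrm{frej}\ge r/(15n)$. Combining the experiments gives

$$R_\infty(n)\ge\min\{1/(8T),\ N/(60n)\}.\tag{4}$$

**Limited coordination.** Experiment 0 uses one plan for each $A$: map $u_j$ to $w_{A,j}$ for $j\in A$, and leave other points unchanged. So (4) holds for $R_b$ with $N=\min(M_T-1,b,n)$. With fixed witnesses a single plan suffices, so it also holds with $N=\min(F_T-1,n)$. The result follows because, whenever the right side is positive,

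$$\max\{F_T-1,\ \min(M_T-1,b)\}\ge\tfrac12\big(\min(M_T,F_T+b)-1\big).\qquad∎$$

*Proof of Theorem 5.6.* Apply (V2) to the sets of robust points $u$ for which $U(u)$ meets a 1-disputed set. This gives $M_T\le2M_1T\log3T$. If $M_1<\infty$, Theorem 5.3 with $T=\lceil\sqrt n\rceil$ and $\delta=1/n$ shows that $R_\infty(n)\to0$.

Suppose $M_1=\infty$. Take $N>n$ points $u_j$ that are 1-shattered with respect to $f$, with concepts $c_A$.

- In the first experiment, $P$ is uniform on these points and the target is $f$. The adversary sets $A=\{j:u_j\text{ occurs in }\mathbf z\}$ and replaces each $z_i=u_j$ by $w_{A,j}$.
- In the second experiment, $(A,\tilde{\mathbf x})$ is drawn in advance from the same law. Then $P$ is uniform on $\{u_j:j\notin A\}$ and the target is $c_A$.

Given $(A,\tilde{\mathbf x})$, the training set of the first experiment avoids $\{u_j:j\in A\}$ with probability at least $1-n^2/N$. Conditioned on this event, it has the law and labels of the second. So the learner's inputs are within total variation distance $n^2/N$.

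Let $\alpha$ be the fraction of indices with $g(\tilde x_i)=f(\tilde x_i)$. The loss is at least $1-\alpha$ in the first experiment and at least $\alpha$ in the second. The two expected losses therefore sum to at least $1-n^2/N$. Letting $N\to\infty$ gives $R_\infty(n)\ge1/2$. Neither adversary uses $\mathbf x$.

Next suppose the star number $s$ is finite, and let $U$ be arbitrary. Predict where all of $V$ agrees and reject elsewhere. This rule ignores $\tilde{\mathbf x}$ and never errs. Among $n+1$ robust points, consider those $u_i$ with a perturbation $w_i$ that is rejected after training on the others. For each such $i$, some concept differs from $f$ at $w_i$ and agrees with $f$ on every other $U(u_j)$. These $w_i$ form a star, so there are at most $s$ of them. By exchangeability, $R_\infty(n)\le s/(n+1)$.

Finally, suppose the star number is infinite. A subset of a star is a star. So we can choose pairwise disjoint stars, one of size $N+2^N$ for each $N$, such that each center $f_N$ is constant on its star. Name the points of the $N$th star $u_j$ for $j\in[N]$ and $w_A$ for $A\subseteq[N]$. Set

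$$U(u_j)=\{u_j\}\cup\{w_A:j\in A\},$$

and $U(x)=\{x\}$ for all other points. Each $u_j$ is robust for $f_N$. The concept that differs from $f_N$ only at $w_A$ within this star disputes a point of $U(u_j)$ exactly when $j\in A$. Hence $M_1=\infty$. ∎

## E Proofs of the corollaries

*Proof of Corollary 5.5.* For the lower bounds, maximize over $T$ in Theorem 5.4.

For the upper bounds, put $\epsilon=\rho_n(D)+1/n$. If $\epsilon\ge1$, reject everything. Otherwise let $T$ be the largest integer with $1/T>\epsilon$. Then $1/T\le2\epsilon$, and the definition of $\rho_n$ forces $D_T/n\le\epsilon$. Apply Theorem 5.3, or Theorem 5.2 with $m=\tilde O(d/\epsilon^2)$ large enough, and integrate the tail bounds. The algorithms do not depend on $\delta$ when the exact vote is used. ∎

*Proof of Corollary 5.7.* Disputed sets have at most $T+1$ points and fixed witnesses are distinct, so $F_T\le T+1$. Taking $f=0$ and $T$ distant points gives $F_T\ge T$.

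For moving witnesses, take $f=0$ and $u_{t,j}=5t\mathbf 1+e_j$ for $(t,j)\in[T]\times[k]$. Given $A\subseteq[T]\times[k]$, let $c_t$ be the indicator of the point

$$5t\mathbf 1-\sum_{j:(t,j)\notin A}e_j.$$

This point lies in $U(u_{t',j})$ exactly when $t'=t$ and $(t,j)\in A$. Hence $M_T\ge kT$.

Conversely, the points $u$ for which $U(u)$ meets a given disputed set form a union of at most $T+1$ boxes. Boxes have VC dimension at most $2k$, so (V2) gives $M_T=O(kT\log2T)$.

Now substitute these bounds into Corollary 5.5. Values $T>n$ contribute at most $1/n$ to $\rho_n$. For $n\ge4$ we have $\rho_n\ge\lfloor\sqrt n\rfloor/n\ge2/n$, so the additive terms affect only constants. ∎
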